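\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sns}{\sigma_{\text{n}}^2}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}

\title{A short proof of positive definiteness for banded square exponential covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Ehrhardt and Tobar: a noisy square exponential (SE) covariance matrix stays positive definite when it is cut down to a band, provided the discarded entries lie below an explicit threshold. We compare the discarded triangle with a \emph{shifted} copy of itself, which yields a linear inequality for its norm, and solving this inequality proves the theorem with the original constant. No eigenvalue localisation, series or integral test is needed. The same inequality justifies their bandwidth formula and the validity of the predictive distribution.
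\end{abstract}

\section{Introduction}

\subsection{Gaussian processes and banded covariances}

Gaussian process (GP) regression with the SE kernel \cite{RW} models observations at inputs $x_1<\dots<x_n$, $n\ge 2$, as a Gaussian vector with covariance $K+\sns I$, where
\begin{equation}
\label{eq:K}
K_{ij}=\sigma^2\exp\left(-\frac{(x_i-x_j)^2}{2\ell^2}\right),\qquad \sigma^2,\ \ell^2,\ \sns>0.
\end{equation}
Evaluating the likelihood through a Cholesky factorisation takes $\mathcal{O}(n^3)$ operations. The Banded Training Covariance (BTC) method of Ehrhardt and Tobar \cite{ET} lowers this to $\mathcal{O}(nk^2)$ by keeping only the entries with $|i-j|\le k$. The truncated matrix is usable only if it is still positive definite. Their main theorem \cite[Thm.~3.2]{ET} guarantees this whenever the discarded entries are below a threshold that depends on the noise, the length-scale and the smallest gap between inputs, but not on $n$.

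\subsection{Exploiting the \emph{one-step} decay}

The proof in \cite{ET} has four stages. A lemma based on Rayleigh quotients and Gershgorin's theorem reduces the claim to a bound on row sums. Each discarded entry is then estimated in terms of its distance from the band. Next, the row sums are dominated by an infinite series, and finally the series is dominated by an improper integral.

We replace these stages with one observation: every discarded entry either borders the band, or is at most a fixed fraction $q<1$ of its neighbour on the side of the band. Written as a matrix inequality, this shows that the discarded triangle $U$ satisfies $\|U\|\le\varepsilon+q\|U\|$, where $\varepsilon$ is the threshold. It only remains to solve for $\|U\|$. Sec.~\ref{sec:setup} fixes the notation, and Thm.~\ref{thm:main} gives the proof. The later statements are applications, and the proof does not depend on them.

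\section{Banding and shifting}
\label{sec:setup}

\subsection{Decomposition of the cut-off matrix}

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. We write $A\le B$ for entrywise comparison, and $A\succ B$ (resp.\ $A\succeq B$) if $A-B$ is positive definite (resp.\ semidefinite).

\begin{definition}[Cut-off and discarded triangle]
For an integer $k\ge0$, let $L_k(A)$ be the matrix $A$ with all entries at positions $|i-j|>k$ set to zero. Let $U_{ij}=K_{ij}$ if $j>i+k$, and $U_{ij}=0$ otherwise. Thus
\begin{equation}
\label{eq:split}
L_k(K+\sns I)=K+\left(\sns I-U-U^\top\right).
\end{equation}
\end{definition}

\begin{definition}[Shift matrix]
Let $S\in\R^{n\times n}$ have ones at the positions $j=i+1$ and zeros elsewhere. Thus $\|S\|\le1$, the ones of $S^{k+1}$ lie at $j=i+k+1$, and $(US)_{ij}=U_{i,j-1}$ for $j\ge2$.
\end{definition}

\begin{remark}
\label{rem:facts}
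We use two standard facts.
\begin{enumerate}
\item[(i)] If $0\le A\le B$, then $\|A\|\le\|B\|$, because $|A\bv|\le B|\bv|$ entrywise.
\item[(ii)] $K\succeq0$, because $\bv^\top K\bv=\sigma^2\,\mathbb{E}\big|\sum_j v_je^{\mathrm{i}Zx_j/\ell}\big|^2$ for $Z\sim\mathcal{N}(0,1)$.
\end{enumerate}
\end{remark}

\subsection{Related arguments}

The closest work is \cite{ET}, which contains the only earlier proof of the theorem that we know of. We keep two of its ideas: the noise compensates for the discarded entries, and those entries decay geometrically with exponent $3\delta^2/2\ell^2$, where $\delta$ is the smallest gap. What changes is how this decay is turned into a bound on the matrix. The route through off-band row sums in \cite{ET} is also the one taken by Bickel and Levina \cite{BL} for covariance estimation. We instead bound a norm by a constant plus a fraction of itself. This device is classical, being one of the usual ways to obtain $\|(I-A)^{-1}\|\le(1-\|A\|)^{-1}$ for $\|A\|<1$, and we claim only its application here.

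More recently, Kassi, Stankewitz and Szab\'o \cite{KSS} studied truncation by distance, and noted that the approximate posterior is well defined when the truncation error has norm below $\sns$. Our Sec.~\ref{sec:pred} rests on the same criterion. Their main results are contraction rates for random designs, with a number of neighbours that grows with $n$. Another approach is covariance tapering \cite{FGN}, where positive definiteness is automatic by the Schur product theorem, but the retained entries are altered. Merely setting entries to zero carries no such general guarantee \cite{GR}.

\section{Theoretical results}

\subsection{Structure preservation by a shift inequality}

The following is \cite[Thm.~3.2]{ET}, with the same hypotheses. Its conclusion also records the comparison with $K$, which we use in Sec.~\ref{sec:pred}.

\begin{theorem}[Positive definiteness of the banded SE covariance]
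\label{thm:main}
Let $K$ be as in eq.~\eqref{eq:K} and let $\delta=\min_{i\ne j}|x_i-x_j|$. If
\begin{equation}
\label{eq:hyp}
K_{ij}\le\varepsilon\le\frac{3\sns\delta^2}{4\ell^2}\exp\left(-\frac{3\delta^2}{2\ell^2}\right)\qquad\text{whenever } |i-j|>k,
\end{equation}
then $L_k(K+\sns I)\succ K$. In particular, $L_k(K+\sns I)\succ0$.
\end{theorem}

\begin{proof}
Put $a=3\delta^2/2\ell^2$. We may take $\varepsilon$ equal to its upper bound $\frac12\sns ae^{-a}$. For $j>i+k+1$,
\begin{equation}
\label{eq:step}
(x_j-x_i)^2-(x_{j-1}-x_i)^2=(x_j-x_{j-1})\big[(x_j-x_i)+(x_{j-1}-x_i)\big]\ge\delta\cdot3\delta,
\end{equation}
so $U_{ij}\le e^{-a}U_{i,j-1}$. The other non-zero entries of $U$ have $j=i+k+1$ and are at most $\varepsilon$. In matrix form,
\begin{equation}
\label{eq:shift}
0\le U\le\varepsilon S^{k+1}+e^{-a}\,US .
\end{equation}
Taking norms (Remark~\ref{rem:facts}) gives $\|U\|\le\varepsilon+e^{-a}\|U\|$, and therefore
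\[
\|U+U^\top\|\le\frac{2\varepsilon}{1-e^{-a}}=\sns\,\frac{a}{e^a-1}<\sns .
\]
By eq.~\eqref{eq:split}, $L_k(K+\sns I)\succ K\succeq0$.
\end{proof}

\begin{remark}
The square bracket in eq.~\eqref{eq:step} is in fact at least $(2k+3)\delta$. Hence eq.~\eqref{eq:shift} also holds with $a$ replaced by $(2k+3)t$, where $t=\delta^2/2\ell^2$, and with any $\varepsilon\ge0$ that bounds the discarded entries. Taking norms as before,
\begin{equation}
\label{eq:sharp}
\|U+U^\top\|\le\frac{2\varepsilon}{1-e^{-(2k+3)t}} .
\end{equation}
\end{remark}

An explicit bandwidth is given in \cite[Cor.~3.3]{ET} as a direct consequence of the theorem. That bandwidth does not always satisfy eq.~\eqref{eq:hyp}, as Sec.~\ref{sec:examples} shows. The formula is nevertheless correct, and eq.~\eqref{eq:sharp} proves it.

\begin{corollary}[Explicit bandwidth]
\label{cor:k}
Let $t=\delta^2/2\ell^2$ and $R=\sigma^2/(3t\sns)$. If $k\ge2$ and $k^2t\ge\log R$, then $L_k(K+\sns I)\succ K$. This covers the choice made in \cite{ET}, which is $k=\big\lceil\sqrt{3/2+t^{-1}\log R}\,\big\rceil$ for $R>1$ and $k=2$ otherwise.
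\end{corollary}

\begin{proof}
Every discarded entry is at most
\[
\sigma^2e^{-(k+1)^2t}\le\frac{\sigma^2}{R}\,e^{-(2k+1)t}\le3t\sns e^{-3t}.
\]
Since $2k+3\ge6$, eq.~\eqref{eq:sharp} yields
\[
\|U+U^\top\|\le\frac{6t\sns e^{-3t}}{1-e^{-6t}}=\sns\,\frac{3t}{\sinh 3t}<\sns,
\]
and we conclude by eq.~\eqref{eq:split}.
\end{proof}

\subsection{Validity of the predictive covariance}
\label{sec:pred}

Given test inputs, let $K_{\ast,\ast}$ be their SE Gram matrix, and let $C$ be the matrix of covariances between training inputs (rows) and test inputs (columns). The comparison with $K$ gives a short proof of \cite[Thm.~3.5]{ET}. The test inputs may coincide with training inputs, but they must be distinct from one another, since otherwise the predictive covariance has two equal rows.

\begin{theorem}[Positive definiteness at test inputs]
Let $k$ be as in Thm.~\ref{thm:main} or Corollary~\ref{cor:k}, and put $B=L_k(K+\sns I)$. For pairwise distinct test inputs,
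\[
\tilde\Sigma=K_{\ast,\ast}-C^\top B^{-1}C\succ0 .
\]
\end{theorem}

\begin{proof}
For $\bw\ne0$, set $\bu=-B^{-1}C\bw$. Then
\[
\bw^\top\tilde\Sigma\bw=
\begin{bmatrix}\bu\\ \bw\end{bmatrix}^\top
\begin{bmatrix}K&C\\ C^\top&K_{\ast,\ast}\end{bmatrix}
\begin{bmatrix}\bu\\ \bw\end{bmatrix}
+\bu^\top(B-K)\bu .
\]
The block matrix is an SE Gram matrix, so the first term is non-negative by the identity in Remark~\ref{rem:facts}(ii). If $\bu\ne0$, the second term is positive because $B\succ K$. If $\bu=0$, the sum equals $\bw^\top K_{\ast,\ast}\bw$, which is positive because an SE Gram matrix on distinct points is positive definite \cite[Thm.~6.10]{W}.
\end{proof}

\section{Examples}
\label{sec:examples}

Table~\ref{tab} evaluates our bound for the three equispaced settings of \cite[Table~1]{ET}, with the bandwidths used there. For equispaced inputs and $n>k+1$, the largest discarded entry is $\varepsilon=\sigma^2e^{-(k+1)^2t}$. In case (c) it exceeds the threshold in eq.~\eqref{eq:hyp}, so Thm.~\ref{thm:main} does not apply. Corollary~\ref{cor:k} covers all three cases, and the bound in eq.~\eqref{eq:sharp} is well below $\sns$ in each.

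\begin{table}[ht]
\centering
\caption{Largest discarded entry, threshold and norm bound, to two significant figures.}
\label{tab}
\begin{tabular}{ccccccccc}
\toprule
Case & $\delta$ & $\sigma^2$ & $\ell$ & $\sns$ & $k$ & $\varepsilon$ & Threshold \eqref{eq:hyp} & Bound \eqref{eq:sharp}\\
\midrule
(a) & 0.2 & 5   & 1    & 0.10 & 19 & $1.7\times10^{-3}$ & $2.8\times10^{-3}$ & $6.0\times10^{-3}$\\
(b) & 0.1 & 1   & 0.75 & 0.01 & 31 & $1.1\times10^{-4}$ & $1.3\times10^{-4}$ & $5.1\times10^{-4}$\\
(c) & 0.2 & 0.8 & 2    & 0.05 & 38 & $4.0\times10^{-4}$ & $3.7\times10^{-4}$ & $2.4\times10^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We derived the positive definiteness theorem behind BTC from the single entrywise inequality~\eqref{eq:shift}, for arbitrary ordered inputs and with the original threshold. The same inequality completes the justification of the explicit bandwidth and gives a valid predictive covariance. The main proof uses only that $K$ is positive semidefinite and that its entries outside the band are non-negative, small, and shrink by a fixed factor at each step. It therefore carries over to other covariances with these properties.

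\begin{thebibliography}{9}

\bibitem{RW}
C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}, MIT Press, 2006.

\bibitem{ET}
E.~C. Ehrhardt and F.~Tobar, ``Accelerated training of Gaussian processes using banded square exponential covariances,'' arXiv:2601.19007, 2026.

\bibitem{BL}
P.~J. Bickel and E.~Levina, ``Regularized estimation of large covariance matrices,'' \emph{The Annals of Statistics}, vol.~36, no.~1, pp.~199--227, 2008.

\bibitem{KSS}
O.~Kassi, B.~Stankewitz, and B.~Szab\'o, ``Posterior contraction rates for banded approximations of Gaussian processes,'' arXiv:2611.16482, 2026.

\bibitem{FGN}
R.~Furrer, M.~G. Genton, and D.~Nychka, ``Covariance tapering for interpolation of large spatial datasets,'' \emph{Journal of Computational and Graphical Statistics}, vol.~15, no.~3, pp.~502--523, 2006.

\bibitem{GR}
D.~Guillot and B.~Rajaratnam, ``Retaining positive definiteness in thresholded matrices,'' arXiv:1108.3325, 2011.

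\bibitem{W}
H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
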